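\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage, parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When Is Experimental Design Irrelevant to the Inference of a Network?\\ A Characterization of Gaussian Nodes in Gibbs Chain Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian chain graph model with a flat prior, the Laplace-approximated marginal posterior precision of the network does not depend on the experimental design. We find all models with two-body interactions that have this property, one parameter at a time. Suppose that each treatment has its own unknown effect. In a pairwise Gibbs model with discrete, continuous or mixed nodes, the variance of an edge is the same for all designs if and only if both of its endpoints are conditionally Gaussian, whatever the other nodes are. Otherwise, at almost every baseline, some arbitrarily weak experiment is strictly better than no experiment. For an arbitrary base measure and linear contrast, the design is irrelevant exactly when the contrast is carried by independent one-dimensional factors that are Gaussian or belong to one exceptional family. The exceptional laws are discrete Gaussians blurred by a precisely tuned amount of normal noise. We also solve the problem for linear dose--response designs with a partially known network, where the exception disappears. Finally, in a pairwise model with at least three nodes, the way in which the information depends on the treatment determines the whole distribution up to translation.
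\end{abstract}

\section{Introduction}

\subsection{Background}

A common way to learn how microbes, genes or neurons interact is to perturb them. The direct effect of a perturbation is rarely known, so it has to be estimated together with the network, and this uses up some of the information that the perturbation provides.

\citet{shen2021} found that in the Gaussian chain graph model it uses up all of it. Under a flat prior, and also under the conjugate prior, the design matrix cancels from the Laplace approximation of the marginal posterior precision of the network. An experiment helps only through prior knowledge of its direct effects. They left open whether such knowledge is needed for other Gibbs measures with two-body interactions. For the Ising model, design has been studied under the assumption that the effects are known \citep{jiang2019}.

The exactness of the Gaussian cancellation suggests a converse question: \emph{for which models does the design cancel?} Real networks mix nodes of different types, and an experimenter may care about only one interaction. We therefore ask the question for each edge separately.

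\subsection{The Gibbs chain graph model}
\label{sec:model}

Let $\nu$ be a known measure on $\R^k$. Given predictors $x\in\R^p$, the response $Y\in\R^k$ has the law
\begin{equation}
\label{eq:model}
P_\theta(dy)=\exp\Big(\theta^Ty-\tfrac12 y^T\Omega y-K(\theta)\Big)\,\nu(dy),\qquad \theta=B^Tx .
\end{equation}
The symmetric matrix $\Omega$ is the network, $B\in\R^{p\times k}$ is a nuisance parameter, and we call $\theta$ the \emph{field}. Lebesgue measure gives the Gaussian chain graph model. All quantities below are evaluated at one fixed true value of $\Omega$. We assume only that $K$ is finite near $0$ and that $\nu$ is not concentrated on an affine hyperplane. The interior $\Theta$ of $\{K<\infty\}$ is convex, and $K$ is real analytic on it.

The model is \emph{pairwise} if $\nu=\nu_1\otimes\dots\otimes\nu_k$. This covers the Ising model, the auto-models of \citet{besag1974} and mixed graphical models \citep{chen2015}. In a pairwise model, node $i$ is \emph{Gaussian} if $\nu_i$ has a Lebesgue density whose logarithm is a polynomial of degree at most two. Equivalently, $Y_i$ is normal given the other nodes. Its marginal law need not be normal.

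Our main result, Theorem \ref{thm:main}, describes all models and all linear functions of $\Omega$ for which the design is irrelevant when each treatment has its own unknown field. For an edge of a pairwise model, the condition is that its two endpoints are Gaussian (Corollary \ref{cor:edge}). For the whole matrix and $k\ge2$, it is that $Y$ is Gaussian, unless there is no information about $\Omega$ at all (Corollary \ref{cor:whole}). For $k=1$ there are further solutions, which we find explicitly.

The closest earlier work that we know concerns exponential families in which the information about one block of a mixed parametrization is free of the other block. It includes the subfamily of \citet{barlev1982}, and the affine dual foliations and orthogeodesic models of \citet{bnb1983,bnb1993}. Those conditions are imposed on the entire parameter space. We impose a condition at a single value of $\Omega$ and on a single contrast, so we cannot differentiate it in $\Omega$. The normal law has other characterizations through its exponential tilts, such as that of \citet{lmp2018} by medians. Elliptic functions have appeared in exponential families with algebraic variance functions \citep{letac2016} and in tilted orthogonality measures \citep{zhedanov2007}. The laws that arise here are different: they have smooth densities, and their variance is a periodic function of the mean.

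\subsection{Motivating Example: Three models with explicit information}
\label{sec:toy}

Suppose that all $n$ units receive one treatment of unknown effect. The following formulas come from the definitions in Section \ref{sec:profile}.

First let $Y_1\in\{0,1\}$ record the presence of a species with prevalence $\rho$, and let $Y_2$ be an independent normal variable of variance one. The approximate posterior variance of $\Omega_{12}$ is $1/\{n\rho(1-\rho)\}$. A treatment that raises $\rho$ from $0.01$ to $0.5$ divides it by about $25$, although nothing is assumed about the effect of the treatment.

Next let $\nu$ be counting measure on $\{-1,1\}^2$. With $c_\pm=\cosh(\theta_1\pm\theta_2)$, the variance of $\Omega_{12}$ is the familiar log odds ratio variance
\begin{equation}
\label{eq:twospin}
\frac1{16n}\sum_y\frac1{P_\theta(y)}=\frac1{4n}\big(c_+^2+c_-^2+2c_+c_-\cosh 2\Omega_{12}\big).
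\end{equation}
The design matters again, and now $\theta=0$ is best.

These examples suggest that the design matters whenever a treatment changes the shape of the distribution. This is false. Let $Y=J+G$, where $J$ is an integer with $P(J=j)\propto e^{-4j^2}$, and $G$ is independent and normal with variance $\frac12\sum_{j\ge1}\sinh^{-2}(4j-2)\approx0.038$. As the field varies, the law of $Y$ alternates between one dominant peak and two equal peaks, and its variance oscillates between about $0.073$ and $0.289$. Yet the information about $\Omega$ is exactly the same for every field (Proposition \ref{prop:one}).

\subsection{Structure of the paper}

Section \ref{sec:layout} treats experiments in which each treatment has its own field, and contains the main theorem and its proof. Section \ref{sec:dose} treats fields that are linear in a dose, and allows part of the network to be known. Section \ref{sec:inverse} shows that the information, as a function of the field, determines the distribution. Section \ref{sec:discussion} discusses the scope of the results. The supporting proofs are in the Appendix.

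\section{Experimental Design with Unknown Treatment Effects}
\label{sec:layout}

\subsection{Laplace Approximation and the Information Profile}
\label{sec:profile}

Let $\Sym$ be the space of symmetric $k\times k$ matrices, with $\langle A,A'\rangle=\tr(AA')$, and put $u\odot v=(uv^T+vu^T)/2$. Write $m=\nabla K$ and $\Sigma=\nabla^2K$ for the mean and the positive definite covariance of $P_\theta$. The symbol $\partial_u$ denotes the derivative with respect to $\theta$ in a fixed direction $u$.

For $A\in\Sym$, consider the least squares regression under $P_\theta$,
\[
Y^TAY=\alpha_A+\beta_A^TY+r_A ,
\]
in which the residual $r_A$ is orthogonal to all affine functions of $Y$. Define a linear operator on $\Sym$ by
\begin{equation}
\label{eq:profile}
\I_\theta A=\E_\theta[r_A\,YY^T],\qquad\text{so that}\qquad \langle A',\I_\theta A\rangle=\E_\theta[r_{A'}r_A].
\end{equation}
We call $\theta\mapsto\I_\theta$ the \emph{information profile}. Each $\I_\theta$ is self-adjoint and positive semi-definite. Its kernel $\Sym_0$ consists of those $A$ for which $y^TAy$ equals an affine function $\nu$-almost everywhere, so it does not depend on $\theta$. We call $H\in\Sym$, or the contrast $\langle H,\Omega\rangle$, \emph{estimable} if $H\perp\Sym_0$.

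In a pairwise model, a quadratic polynomial that vanishes on the support of $\nu$ has no cross terms, as one sees by taking a difference in each of two coordinates. Hence $\Sym_0$ consists of diagonal matrices, and every edge $\Omega_{ij}=\langle e_i\odot e_j,\Omega\rangle$, $i\ne j$, is estimable.

A \emph{layout} is a finitely supported probability measure $\xi$ on $\Theta$. It assigns a proportion $\xi(\{\theta\})$ of the $n$ units to a treatment whose field is $\theta$. Every field, including that of a control group, is unknown to the analyst. This is \eqref{eq:model} with indicator predictors.

The score for $\Omega$ in the direction $A$ is the centered value of $-\frac12Y^TAY$, and the scores for a field are the centered coordinates of $Y$. Thus the Schur complement that removes $B$ from the negative Hessian of the log likelihood is $\frac n4\I_\xi$, where $\I_\xi=\int\I_\theta\,\xi(d\theta)$. This is the flat-prior criterion of \citet{shen2021}, evaluated at the true parameter as in their work. It is also the efficient Fisher information. The resulting variance of an estimable contrast is $4V_H(\xi)/n$, where
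\begin{equation}
\label{eq:V}
V_H(\xi)=\max_{A\in\Sym}\big\{2\langle H,A\rangle-\langle A,\I_\xi A\rangle\big\}.
\end{equation}
The maximizers are the solutions of $\I_\xi A=H$, and $V_H(\xi)=\langle H,A\rangle$ for any of them. This statistical reading presumes that $\Omega$ is interior to the natural parameter space, but our results about \eqref{eq:profile} and \eqref{eq:V} do not. For a Gaussian law, $\I_\theta A=2\Sigma A\Sigma$ with $\Sigma$ constant, which is the cancellation that they found.

We need two lemmas, both proved in Appendix \ref{app:lemmas}. Put
\[
\bar Y_u=u^T(Y-m),\qquad v\circ w=\Sigma^{-1}(\partial_w\Sigma)\,v .
\]
The product $v\circ w$ is commutative because $\Sigma$ is a Hessian.

\begin{lemma}
\label{lem:identities}
Fix $A\in\Sym$ and let $Q=\I_\theta A$. For all $u,v,w\in\R^k$,
\begin{gather}
\beta_A=\Sigma^{-1}\nabla\tr(A\Sigma)+2Am,\qquad Qu=\Sigma\,\partial_u\beta_A, \label{eq:beta}\\
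v^T(\partial_uQ)w+u^TQ\,(v\circ w)=\E_\theta[r_A\bar Y_u\bar Y_v\bar Y_w]. \label{eq:codazzi}
\end{gather}
In particular, the left side of \eqref{eq:codazzi} is symmetric in $u$ and $v$.
\end{lemma}

We will often change linear coordinates. If $Y$ is replaced by $CY$, then $\theta$ and $\beta_A$ are multiplied by $C^{-T}$, the matrix $A$ becomes $C^{-T}AC^{-1}$, and each of $\Sigma$, $H$ and $\I_\theta A$ is transformed by $M\mapsto CMC^T$. The number $V_H(\xi)$ does not change.

\begin{lemma}
\label{lem:blocks}
Split the coordinates of $Y$ into blocks, and suppose that $\Sigma$ is block diagonal, with blocks $\Sigma_a$, for all $\theta$ in a nonempty open set. Then the blocks of $Y$ are independent under every $P_\theta$. If $\I^{(a)}$ is the profile of block $a$, then
\[
(\I_\theta A)_{aa}=\I^{(a)}_{\theta_a}A_{aa},\qquad (\I_\theta A)_{ab}=2\Sigma_aA_{ab}\Sigma_b\quad(a\ne b).
\]
\end{lemma}

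\subsection{A Single Response}

For $k=1$ the profile is a number $\iota(\theta)$, the residual variance of $Y^2$ after linear regression on $Y$. With $g=K''$, equation \eqref{eq:beta} gives
\begin{equation}
\label{eq:iota}
\iota=g\,(\log g)''+2g^2 .
\end{equation}
A constant positive profile therefore makes $\log g$ move like a nonlinear oscillator, and the Gaussian is the oscillator at rest. There is no general reason for a solution of such an equation to be the variance of an exponential family. It turns out that every solution is.

\begin{definition}
\label{def:cnoidal}
Let $\tau>0$ and $s\in\R$. Let $J$ be an integer with $P(J=j)\propto e^{-\tau j^2+sj}$, and let $G\sim\mathcal N(0,\sigma_\tau^2)$ be independent of $J$, where
\begin{equation}
\label{eq:sigma}
\sigma_\tau^2=\frac12\sum_{j=1}^\infty\frac1{\sinh^2\big((j-\frac12)\tau\big)} .
\end{equation}
A \emph{cnoidal law} is the law of a nonconstant affine function of $J+G$.
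\end{definition}

The name refers to the graph of $g$, which is a cnoidal wave. These laws have smooth positive densities and are not Gaussian.

\begin{proposition}
\label{prop:one}
Let $k=1$. If $\iota$ is a positive constant on some open interval, then $P_0$ is Gaussian or cnoidal. Conversely, for these laws $\iota$ is a positive constant on $\R$.
\end{proposition}

The proof is in Appendix \ref{app:cnoidal}.

\subsection{A General Contrast}

\begin{theorem}
\label{thm:main}
Let $H$ be estimable, of rank $q\ge1$, and let $U\subseteq\Theta$ be nonempty and open. The following are equivalent.
\begin{enumerate}
\item[(a)] $V_H(\frac12\delta_\theta+\frac12\delta_{\theta'})$ has the same value for all $\theta,\theta'\in U$, equal or not.
\item[(b)] $V_H(\xi)$ has the same value for all layouts $\xi$.
\item[(c)] There is an invertible matrix $C$ with $CHC^T=\diag(\epsilon_1,\dots,\epsilon_q,0,\dots,0)$ such that, for $Z=CY$ under $P_0$, the variables $Z_1,\dots,Z_q$ and the vector $(Z_{q+1},\dots,Z_k)$ are independent, and each of $Z_1,\dots,Z_q$ is Gaussian or cnoidal.
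\end{enumerate}
If they fail, then for Lebesgue almost every baseline $\theta\in\Theta$, every neighborhood of $\theta$ supports a layout $\xi$ with at most two treatments such that $V_H(\xi)<V_H(\delta_\theta)$.
\end{theorem}

\begin{proof}
We prove that (a) implies (c) in four steps.

\emph{Step 1: one maximizer serves all fields.} Let $V$ be the common value in (a). Given $\theta,\theta'\in U$, let $A\perp\Sym_0$ attain \eqref{eq:V} for $\frac12\delta_\theta+\frac12\delta_{\theta'}$. Then $V$ is the average of
\[
2\langle H,A\rangle-\langle A,\I_\theta A\rangle\qquad\text{and}\qquad 2\langle H,A\rangle-\langle A,\I_{\theta'}A\rangle .
\]
Both numbers are at most $V$, because $V_H(\delta_\theta)=V_H(\delta_{\theta'})=V$. Hence both equal $V$, and $\I_\theta A=\I_{\theta'}A=H$. Since $\I_\theta$ is injective on $\Sym_0^\perp$, the matrix $A$ does not depend on $\theta'$. Thus, for one fixed $A$,
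\begin{equation}
\label{eq:fixed}
\I_\theta A=H\qquad\text{for all }\theta\in U .
\end{equation}

\emph{Step 2: a commutation relation.} By \eqref{eq:fixed}, the derivative in \eqref{eq:codazzi} vanishes, so $u^TH(v\circ w)$ is symmetric in $u$ and $v$. With $T_w=\Sigma^{-1}\partial_w\Sigma$, this says that
\[
HT_w=T_w^TH=(\partial_w\Sigma)\Sigma^{-1}H .
\]
Put $S=\Sigma^{-1}H$. Multiplying on the left by $\Sigma^{-1}$ gives $ST_w=T_wS$. Since $\partial_wS=-T_wS$, the matrix $S$ commutes with each of its first derivatives on $U$.

\emph{Step 3: the eigenspaces of $S$ do not move.} The matrix $S$ is self-adjoint for the inner product $u^T\Sigma v$. It is therefore diagonalizable over $\R$, with $\Sigma$-orthogonal eigenspaces. Choose $\theta_0\in U$ at which the number of distinct eigenvalues is largest, and surround these eigenvalues by small disjoint circles. For $\theta$ in a small ball about $\theta_0$, each circle encloses at least one eigenvalue by continuity, and only one distinct eigenvalue by maximality. The corresponding eigenprojection is $\Pi=(2\pi\ii)^{-1}\oint(z-S)^{-1}dz$. By Step 2,
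\[
\partial_w\Pi=\frac1{2\pi\ii}\oint(z-S)^{-1}(\partial_wS)(z-S)^{-1}dz=(\partial_wS)\,\frac1{2\pi\ii}\oint(z-S)^{-2}dz=0 .
\]
So the eigenspaces are constant on the ball.

\emph{Step 4: splitting.} The kernel of $S$ is $\ker H$. On each other eigenspace we have $Hu=\lambda(\theta)\Sigma u$ with $\lambda(\theta)\neq0$. Hence $H$ is definite on that eigenspace, and an $H$-orthogonal basis of it is $\Sigma$-orthogonal for every $\theta$ in the ball. Take these basis vectors, followed by a basis of $\ker H$, as the rows of $C$. In the coordinates $Z=CY$, the matrix $H$ has the form in (c) with all $\epsilon_a\ne0$. Throughout the ball, $\Sigma$ is block diagonal, with $q$ blocks of size one and one block of size $k-q$. Lemma \ref{lem:blocks} gives the independence in (c). Together with \eqref{eq:fixed}, it also gives
\[
A_{aa}\,\iota_a(\theta_a)=\epsilon_a,\qquad a=1,\dots,q,
\]
where $\iota_a$ is the profile of $Z_a$. Thus $\iota_a$ is a positive constant on an interval, and Proposition \ref{prop:one} yields (c).

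Now assume (c) and work in its coordinates. The profiles $\iota_a$ are positive constants by Proposition \ref{prop:one}. By Lemma \ref{lem:blocks}, the matrix $A=\diag(\epsilon_1/\iota_1,\dots,\epsilon_q/\iota_q,0,\dots,0)$ satisfies $\I_\theta A=H$ for every $\theta\in\Theta$. Hence $V_H(\xi)=\langle H,A\rangle$ for every layout, which is (b). Clearly (b) implies (a).

Finally, suppose that the conditions fail. The function $\theta\mapsto V_H(\delta_\theta)$ is real analytic on $\Theta$. If it is not constant, its gradient is nonzero almost everywhere, and at such a point a single nearby treatment lowers it. If it is a constant $V$, then $V_H(\xi)\le V$ for every layout, because \eqref{eq:V} is convex in $\xi$. Condition (a) fails on every nonempty open set, so every such set supports a two-treatment layout with $V_H(\xi)<V$.
\end{proof}

The words ``almost every'' cannot be removed, as the baseline $\theta=0$ in \eqref{eq:twospin} shows.

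\subsection{One Edge and the Whole Network}

In a pairwise model, the mixed second derivatives of a log density are constant. For an edge, this rules out cnoidal factors and leaves a condition on two nodes.

\begin{corollary}
\label{cor:edge}
In a pairwise model, the variance of the edge $\Omega_{ij}$, $i\ne j$, is the same for all layouts if and only if nodes $i$ and $j$ are both Gaussian.
\end{corollary}

The condition involves neither the other nodes nor the value of $\Omega$. So a network can contain edges for which no layout helps, next to edges for which experiments help at almost every baseline.

The second consequence is the converse of the flat-prior result of \citet{shen2021}. The D-criterion of a layout is the determinant of $\I_\xi$ on $\Sym_0^\perp$.

\begin{corollary}
\label{cor:whole}
Let $\nu$ be arbitrary and let $U\subseteq\Theta$ be nonempty and open. The following are equivalent.
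\begin{enumerate}
\item[(a)] All layouts supported in $U$ have the same D-criterion.
\item[(b)] $\I_\theta$ is constant on $U$.
\item[(c)] $P_0$ is Gaussian, or $k=1$ and $P_0$ is cnoidal, or $P_0$ is supported on $k+1$ points.
\end{enumerate}
In the last case of (c), $\I_\theta=0$.
\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}.

\section{Dose--Response Designs and Partially Known Networks}
\label{sec:dose}

We return to general predictors in \eqref{eq:model}, so that different doses share the same unknown $B$. We also allow the analyst to know that the network lies in $\Omega+W$, for a subspace $W\subseteq\Sym$. This covers a known graph, a known diagonal and a single unknown edge.

Assume that the true $B$ has rank $k$, and let $\mathcal X\subseteq\R^p$ be a nonempty open set with $B^T\mathcal X\subseteq\Theta$. A \emph{dose design} is a finitely supported probability measure $\xi$ on $\mathcal X$ whose support spans $\R^p$. The variance of $\langle H,\Omega\rangle$ is now $4V_{H,W}(\xi)/n$, where
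\begin{equation}
\label{eq:VW}
V_{H,W}(\xi)=\sup_{A\in W,\ \Gamma\in\R^{p\times k}}\int f_x(A,\Gamma)\,\xi(dx),\qquad
f_x(A,\Gamma)=2\langle H,A\rangle-\Var_{B^Tx}\big(Y^TAY-x^T\Gamma Y\big).
\end{equation}
The proof of Theorem \ref{thm:main} does not apply, because its first step would fix $\I_\theta A$ only modulo $W^\perp$. The linear dose response supplies a substitute: it forces the regression coefficient $\beta_A$ to be linear in $\theta$.

\begin{theorem}
\label{thm:dose}
$V_{H,W}(\xi)$ has the same finite value for all dose designs if and only if there are $A\in W$ and linear coordinates $Y=(G,R)$, with either block possibly empty, in which
\begin{enumerate}
\item[(i)] $G$ and $R$ are independent under $P_0$, and $G\sim\mathcal N(0,\Psi)$ for some $\Psi$;
\item[(ii)] $A=\diag(A_G,A_R)$, and $R^TA_RR$ is almost surely constant;
\item[(iii)] $\diag(2\Psi A_G\Psi,\,0)-H$ is orthogonal to $W$.
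\end{enumerate}
\end{theorem}

In words, the efficient score for the contrast must be a quadratic function of an independent centered Gaussian factor. Cnoidal factors no longer occur. Moreover, no knowledge of the other entries of $\Omega$ can make the design irrelevant for an edge with a non-Gaussian endpoint.

\begin{corollary}
\label{cor:dose}
In a pairwise model, let $H=e_i\odot e_j$ with $i\ne j$, and let $W$ be any subspace containing $H$. If $V_{H,W}$ is the same for all dose designs, then nodes $i$ and $j$ are Gaussian. The converse holds if $W=\Sym$ and the log densities of $\nu_i$ and $\nu_j$ have no linear term.
\end{corollary}

The proofs are in Appendix \ref{app:dose}.

\section{Recovering the Distribution from Its Information Profile}
\label{sec:inverse}

A natural exponential family is determined by its variance function \citep[see][]{morris1982}. For $k=1$ the information profile has no such property, since a Gaussian law and a cnoidal law can be scaled to have the same profile. With more nodes it does. Translating $Y$ leaves the residuals $r_A$ unchanged, so uniqueness up to translation is the most that can hold.

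\begin{theorem}
\label{thm:inverse}
Suppose that $k\ge2$ and $\Sym_0=\{0\}$, or that $k\ge3$ and the model is pairwise. If a second model of the form \eqref{eq:model}, with any base measure, has the same profile on a nonempty open set of fields, then its law $\tilde P_0$ is a translate of $P_0$.
\end{theorem}

\begin{proof}
Mark the quantities of the second model with a tilde, and work on a ball where the profiles agree. We first recover the product $\circ$, and then $\Sigma$.

Let $d(u,w)=u\circ w-u\,\tilde\circ\,w$. By the symmetry in Lemma \ref{lem:identities},
\[
v^TQ\,(u\circ w)-u^TQ\,(v\circ w)=v^T(\partial_uQ)w-u^T(\partial_vQ)w .
\]
The right side is the same for both models, and $Q=\I_\theta A$ ranges over $\Sym_0^\perp$. Hence
\[
v\odot d(u,w)-u\odot d(v,w)\in\Sym_0 .
\]
Fix $w$, and let $D$ be the matrix of $d(\cdot,w)$. For $i\ne j$, the matrix $F=e_j\odot De_i-e_i\odot De_j$ lies in $\Sym_0$, and
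\[
F_{jj}=D_{ji},\qquad 2F_{ij}=D_{ii}-D_{jj},\qquad 2F_{jl}=D_{li}\quad(l\ne i,j).
\]
If $\Sym_0=\{0\}$, the first two equations show that $D$ is scalar. If the model is pairwise and $k\ge3$, then $F$ is diagonal, and the last two equations show the same. Thus $d(u,w)=\ell(w)u$ for a linear form $\ell$. Since $d$ is symmetric and $k\ge2$, we get $\ell=0$. So the two products agree on the ball.

Apply \eqref{eq:beta} with $A=uu^T$, for which $\beta_A=u\circ u+2(u^Tm)u$. With $z=\partial_u(u\circ u)$, it gives
\[
c:=\langle uu^T,\I_\theta\,uu^T\rangle=u^T\Sigma z+2(u^T\Sigma u)^2 .
\]
The number $c\ge0$ and the vector $z$ are the same in both models. At a given $\theta$, let $\lambda>0$ be any eigenvalue of $\tilde\Sigma^{-1}\Sigma$, and take $u$ to be a corresponding eigenvector. Put $s=u^T\tilde\Sigma u>0$ and $t=u^T\tilde\Sigma z$. Then
\[
c=\lambda t+2\lambda^2s^2\qquad\text{and}\qquad c=t+2s^2 .
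\]
Eliminating $t$ gives $(\lambda-1)(c+2\lambda s^2)=0$, so $\lambda=1$. Hence $\Sigma=\tilde\Sigma$ on the ball, and $K-\tilde K$ is affine there. By uniqueness of Laplace transforms, $\tilde P_\theta$ is a translate of $P_\theta$ at the center of the ball. Undoing the tilt gives the result.
\end{proof}

\begin{remark}
The condition $\Sym_0=\{0\}$ holds for every law with a Lebesgue density. For pairwise models the bound $k\ge3$ is sharp, because \eqref{eq:twospin} is unchanged when $\Omega_{12}$ changes sign.
\end{remark}

\section{Discussion}
\label{sec:discussion}

For a Gaussian law, a change of field is a translation, and translations do not affect the profile. Our results show that this is almost the only way for the design to cancel. The one other mechanism is the cnoidal law, whose variance, skewness and kurtosis all vary with the field and compensate each other exactly. For the Laplace criterion, this also answers the question left open by \citet{shen2021}. At almost every baseline of a pairwise model, an experiment can improve the inference of an edge without prior knowledge of its effect if and only if the edge has a non-Gaussian endpoint.

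\paragraph{Connections to classical identities.}
Step 1 of the main proof uses the convexity argument behind the equivalence theorems of optimal design \citep{kiefer1960}. The symmetry in \eqref{eq:codazzi} is a Codazzi-type equation for the submodel with fixed $\Omega$; see \citet{amari2000} for the geometry of submodels. For $k=1$, it is well known that exponential tilting moves the recurrence coefficients of the orthogonal polynomials along the Toda chain \citep[see][Section 1]{zhedanov2007}, and \eqref{eq:iota} is a form of the first Toda equation. In those terms, Proposition \ref{prop:one} finds all positive measures for which the flow preserves the product of the first two off-diagonal coefficients at a positive value.

\paragraph{Future directions.}
Our results concern the Laplace approximation under a flat prior, and they require the available fields to fill an open set. We have not classified the models in which the design is irrelevant only along a subspace of fields, as happens when $B$ has rank less than $k$. Nor have we classified the models in which $V_H$ is constant over single-treatment layouts only. A quantitative form of Corollary \ref{cor:edge}, bounding the achievable gain from below by a distance of the endpoints from normality, would also be useful.

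\paragraph{Practical advice for domain scientists.}
Whether it is worth choosing among treatments of unknown effect can be decided edge by edge. If both endpoints are modeled as conditionally normal and the whole network is unknown, the choice does not change the approximate variance, even when the rest of the network consists of counts or presence indicators. If either endpoint is not conditionally normal, the choice matters. It can help or harm, and the best choice depends on the unknown parameters, so \eqref{eq:V} should be evaluated at pilot estimates before units are allocated.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Identities for the information profile}
\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:identities}]
If $f$ is a polynomial in $y$ whose coefficients are smooth in $\theta$, then on $\Theta$
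\begin{equation}
\label{eq:diff}
\partial_u\E_\theta[f]=\E_\theta[\partial_uf]+\E_\theta[f\,\bar Y_u].
\end{equation}
In particular,
\[
\Sigma\beta_A=\Cov_\theta(Y,Y^TAY)=\nabla\E_\theta[Y^TAY]=\nabla\tr(A\Sigma)+2\Sigma Am .
\]
Since $r_A$ is orthogonal to affine functions, $Q=\E_\theta[r_A(Y-m)(Y-m)^T]$. Also, $\partial_ur_A=-\partial_u\alpha_A-(\partial_u\beta_A)^TY$ is affine in $Y$. Differentiating $\E_\theta[r_A(Y-m)]=0$ by \eqref{eq:diff} therefore gives $Qu-\Sigma\,\partial_u\beta_A=0$. This proves \eqref{eq:beta}.

Next, $v^TQw=\E_\theta[r_Ar_{v\odot w}]$. The derivative of each residual is affine, and hence orthogonal to the other residual. So \eqref{eq:diff} gives
\[
v^T(\partial_uQ)w=\E_\theta[r_A\,r_{v\odot w}\,\bar Y_u].
\]
Because $\Cov_\theta(Y,\bar Y_v\bar Y_w)=(\partial_w\Sigma)v$, we have $r_{v\odot w}=\bar Y_v\bar Y_w-v^T\Sigma w-\bar Y_{v\circ w}$. Substituting this, and using $\E_\theta[r_A\bar Y_u]=0$ and $\E_\theta[r_A\bar Y_u\bar Y_{v\circ w}]=u^TQ(v\circ w)$, proves \eqref{eq:codazzi}.
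\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
On a box about some point $\theta_0$, the function $K$ is a sum of functions of the separate blocks of $\theta$. The moment generating function of $P_{\theta_0}$ therefore factorizes near the origin, so the blocks are independent under $P_{\theta_0}$. Exponential tilting preserves independence, and tilts each block by its own part of the field. If $\bar Y_{(a)}$ is the centered block $a$ and $r^{(a)}$ denotes a residual computed within that block, then
\[
r_A=\sum_a r^{(a)}_{A_{aa}}+2\sum_{a<b}\bar Y_{(a)}^TA_{ab}\bar Y_{(b)} .
\]
Indeed, the right side differs from $Y^TAY$ by an affine function, and by independence it is orthogonal to all affine functions. Multiplying by $\bar Y_{(a)}\bar Y_{(b)}^T$ and taking expectations gives both formulas.
\end{proof}

\section{Constant information for a single response}
\label{app:cnoidal}

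We use two classical facts \citep[Chapters XX and XXI]{ww1927}. The first is the Jacobi triple product,
\[
\sum_{j\in\mathbb Z}e^{-\tau j^2+j\theta}=\prod_{j\ge1}\big(1-e^{-2j\tau}\big)\big(1+e^{\theta-(2j-1)\tau}\big)\big(1+e^{-\theta-(2j-1)\tau}\big).
\]
The second is that the Weierstrass function satisfies $\wp'^2=4\prod_{l=1}^3(\wp-\wp(\omega_l))$, where $\omega_1,\omega_2,\omega_3$ are the three nonzero half-periods modulo the lattice.

\begin{proof}[Proof of Proposition \ref{prop:one}]
\emph{The differential equation.} By \eqref{eq:iota}, the condition $\iota\equiv c>0$ says that $\phi=\log g$ solves $\phi''=ce^{-\phi}-2e^{\phi}$. The energy $E=\frac12\phi'^2+ce^{-\phi}+2e^\phi$ is constant and is at least $2\sqrt{2c}$. In terms of $g$, this reads
\begin{equation}
\label{eq:cubic}
g'^2=-4g(g-a)(g-b),\qquad ab=c/2,\quad a+b=E/2,
\end{equation}
with $0<a\le b$. The potential $ce^{-\phi}+2e^\phi$ is strictly convex and tends to infinity in both directions. Each energy level in the phase plane is therefore the equilibrium or a single periodic orbit. Consequently, the pair $(a,b)$ determines the solution of the second-order equation up to a shift of $\theta$. If $a=b$, then $g$ is constant and $P_0$ is Gaussian. Conversely, a Gaussian law has $\iota=2g^2$.

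\emph{Cnoidal laws are solutions.} Take $s=0$ in Definition \ref{def:cnoidal}. Differentiating the logarithm of the triple product twice shows that the variance of $J+G$ under the field $\theta$ is
\begin{equation}
\label{eq:gtau}
g_\tau(\theta)=\sigma_\tau^2+\frac14\sum_{j\in\mathbb Z}\frac1{\cosh^2\big(\frac\theta2-(j-\frac12)\tau\big)} .
\end{equation}
This is a meromorphic function with periods $2\tau$ and $2\pi\ii$. Modulo these periods its only pole is $\theta_*=\tau+\pi\ii$, with principal part $-(\theta-\theta_*)^{-2}$. By Liouville's theorem, $g_\tau(\theta)+\wp(\theta-\theta_*)$ is constant. The points that differ from $\theta_*$ by a nonzero half-period are $\pi\ii$, $0$ and $\tau$. Therefore
\[
g_\tau'^2=-4\big(g_\tau-g_\tau(\pi\ii)\big)\big(g_\tau-g_\tau(0)\big)\big(g_\tau-g_\tau(\tau)\big).
\]
Since $\cosh^2(\frac{\pi\ii}2-x)=-\sinh^2x$, the choice \eqref{eq:sigma} says exactly that $g_\tau(\pi\ii)=0$. So $g_\tau$ satisfies the differential equation in \eqref{eq:cubic} with $\{a,b\}=\{g_\tau(0),g_\tau(\tau)\}$. As $g_\tau$ is analytic and not constant, differentiation gives $g_\tau''=-6g_\tau^2+4(a+b)g_\tau-2ab$. Hence
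\[
\iota=g_\tau''-g_\tau'^2/g_\tau+2g_\tau^2=2ab>0 .
\]
For general $s$, the variable $\gamma(J+G)+\gamma_0$ has variance $\gamma^2g_\tau(\gamma\theta+s)$ under the field $\theta$. This function satisfies the same equations with $(a,b)$ replaced by $(\gamma^2a,\gamma^2b)$. Thus every cnoidal law has a positive constant profile.

\emph{There are no other solutions.} The ratio $g_\tau(0)/g_\tau(\tau)$ is continuous in $\tau$. As $\tau\to\infty$, its numerator tends to $0$ and its denominator is at least $1/4$. As $\tau\to0$, the series in \eqref{eq:gtau} is $O(1/\tau)$ uniformly in real $\theta$, by comparison with an integral, whereas $\sigma_\tau^2\ge\frac12\sinh^{-2}(\tau/2)\sim2/\tau^2$. So the ratio tends to $1$. It therefore takes every value in $(0,1)$.

Given a solution $g$ with $a<b$, we can thus choose $\tau$ and $\gamma$ to match $(a,b)$, and then $s$ to match the shift. On the given interval, $K$ then differs from the cumulant function of $\gamma(J+G)$ by an affine function. By uniqueness of Laplace transforms, $P_0$ is a translate of the law of $\gamma(J+G)$.
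\end{proof}

\section{Proofs for one edge and for the whole network}
\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
Let $H=e_i\odot e_j$, which has rank two. Write $Y'=(Y_i,Y_j)$, and write $Y''$ for the remaining coordinates.

Suppose that both nodes are Gaussian. Given $Y''$, the log density of $Y'$ is quadratic, with a fixed Hessian and a linear part that is affine in $Y''$. This density is integrable, so the conditional law is $\mathcal N(LY''+d,\Psi)$ for fixed $L$, $d$ and positive definite $\Psi$. Hence $G=Y'-LY''$ is normal and independent of $Y''$. Passing to the coordinates $(G,Y'')$ leaves $H$ unchanged. A further linear change of $G$ makes $\Psi$ and the nonzero block of $H$ diagonal simultaneously. This is condition (c) of Theorem \ref{thm:main}.

Conversely, assume (c), and let $u_1^T,\dots,u_k^T$ be the rows of $C$. The vectors $u_3,\dots,u_k$ form a basis of $\ker H$, so $(Z_3,\dots,Z_k)$ is an invertible linear function of $Y''$. For fixed $y''$, the pair $(z_1,z_2)$ is an invertible affine function of $(y_i,y_j)$. The conditional law of $Y'$ therefore has a density proportional to $p_1(z_1)p_2(z_2)$, where $p_a$ is the smooth positive density of $Z_a$.

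Compare this with the conditional law given by \eqref{eq:model}, at a value $y''$ for which both descriptions hold. It follows that $\nu_i\otimes\nu_j$ has a smooth positive density, which factorizes because the measure is a product. Taking $\partial^2/\partial y_i\partial y_j$ of the conditional log density, and using $u_{ai}u_{aj}=u_a^THu_a=\epsilon_a$, gives
\[
\epsilon_1(\log p_1)''(z_1)+\epsilon_2(\log p_2)''(z_2)=-\Omega_{ij}\qquad\text{for all }(z_1,z_2)\in\R^2 .
\]
Since $\epsilon_1,\epsilon_2\ne0$, both $\log p_1$ and $\log p_2$ are quadratic. So the log density of $\nu_i\otimes\nu_j$ is a polynomial of degree at most two, and both nodes are Gaussian.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:whole}]
Clearly (b) implies (a). For the converse, apply the strict concavity of $\log\det$ to $\I_\theta$, $\I_{\theta'}$ and their average, which are positive definite on $\Sym_0^\perp$.

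Condition (c) implies (b) by the Gaussian formula, by Proposition \ref{prop:one}, and because every function on $k+1$ affinely independent points is affine.

Assume (b). If $\I_\theta=0$, the affine functions on the support of $P_0$ are closed under multiplication. The restrictions of all polynomials to the support then form a space of dimension $k+1$. Polynomials interpolate arbitrary values on finite sets, so the support has exactly $k+1$ points.

If $\I_\theta\ne0$, choose any estimable $H\neq0$. Theorem \ref{thm:main} gives coordinates in which $Z_1$ is Gaussian or cnoidal and is independent of $Z'=(Z_2,\dots,Z_k)$. For $k=1$ this finishes the proof. For $k\ge2$, the off-diagonal formula of Lemma \ref{lem:blocks} shows that $\Var_{\theta_1}(Z_1)\Cov_{\theta'}(Z')$ is constant on an open set of pairs $(\theta_1,\theta')$. Both factors are nonzero and depend on separate variables, so both are constant on a box. Thus $K$ is quadratic there, and $P_0$ is Gaussian.
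\end{proof}

\section{Proofs for dose--response designs}
\label{app:dose}

\begin{proof}[Proof of Theorem \ref{thm:dose}]
Each $f_x$ in \eqref{eq:VW} is a concave quadratic function of $(A,\Gamma)$. With $\theta=B^Tx$, the conditions
\begin{equation}
\label{eq:stationary}
\beta_A(\theta)=\Gamma^Tx,\qquad \I_\theta A-H\perp W
\end{equation}
make it stationary, and hence maximal, with value $\langle H,A\rangle$. For $x\ne0$ they are also necessary for a maximum, since $\Gamma^Tx$ then ranges over $\R^k$.

Assume (i)--(iii). Then $\beta_A(\theta)=(2A_G\Psi\theta_G,0)$ is linear in $\theta$, and $\I_\theta A=\diag(2\Psi A_G\Psi,0)$. So one pair $(A,\Gamma)$ satisfies \eqref{eq:stationary} for all $x$, and $V_{H,W}(\xi)=\langle H,A\rangle$ for every dose design.

Conversely, let $V<\infty$ be the common value. Using the designs $(1-\varepsilon)\delta_x+\varepsilon\xi_0$ for a fixed dose design $\xi_0$, and letting $\varepsilon\to0$, we see that $f_x\le V$ for every $x\in\mathcal X$. A concave quadratic function that is bounded above attains its supremum. For any dose design, a maximizer in \eqref{eq:VW} must therefore lie in $\mathcal M_x=\{f_x=V\}$ for every support point $x$. Every finite subset of $\mathcal X$ is contained in the support of a dose design. So each $\mathcal M_x$ is the affine space of maximizers of $f_x$, and any finitely many of these spaces intersect. A finite intersection of least dimension is contained in all of them. Hence there is a common maximizer $(A,\Gamma)$.

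Thus \eqref{eq:stationary} holds on $\mathcal X\setminus\{0\}$ and, by analyticity, for all $x$ with $B^Tx\in\Theta$. Taking $x=B(B^TB)^{-1}\theta$ shows that $\beta_A(\theta)=M\theta$ on $\Theta$ for a fixed matrix $M$. By \eqref{eq:beta},
\[
\I_\theta A=\Sigma M .
\]
The left side is symmetric, so $M$ is self-adjoint for every inner product $\Sigma(\theta)$. It is therefore diagonalizable over $\R$, and its eigenspaces are $\Sigma(\theta)$-orthogonal for all $\theta$. Choose coordinates in which $M$ is diagonal, and let $Z_\lambda$ be the block of $Y$ belonging to the eigenvalue $\lambda$. By Lemma \ref{lem:blocks}, these blocks are independent. Since $\Sigma M$ is block diagonal, the same lemma shows that $A$ is block diagonal, with blocks $A_\lambda$.

As $A\in W$, the second condition in \eqref{eq:stationary} gives
\[
\langle H,A\rangle=\langle\I_\theta A,A\rangle=\sum_\lambda\lambda\tr(A_\lambda\Sigma_\lambda).
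\]
The summands depend on separate blocks of $\theta$, so each is constant. For $\lambda\ne0$, the first formula in \eqref{eq:beta} now reduces to $\lambda\theta_\lambda=2A_\lambda m_\lambda$. Differentiating shows that $A_\lambda$ is invertible. So $m_\lambda$ is linear in $\theta_\lambda$, and $Z_\lambda$ is centered and normal under $P_0$. For $\lambda=0$, both the residual and the regression coefficient of $Z_0^TA_0Z_0$ vanish, so this variable is constant. Let $G$ collect the blocks with $\lambda\ne0$, and let $R=Z_0$. Then (i) and (ii) hold, and (iii) is the second condition in \eqref{eq:stationary}.
\end{proof}

\begin{lemma}
\label{lem:translate}
In a pairwise model, let $Z=CY$ with $C$ invertible, and suppose that under $P_0$ the variable $Z_1$ is normal and independent of $(Z_2,\dots,Z_k)$. Put $h=C^{-1}e_1$. Then every node $l$ with $h_l\ne0$ is Gaussian.
\end{lemma}

\begin{proof}
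Translating $Y$ by $th$ adds $t$ to $Z_1$ and fixes the other coordinates of $Z$. It therefore multiplies $P_0$ by a factor proportional to $\exp(t\,w_0^Ty)$, for a fixed vector $w_0$. The same translation multiplies the function $\exp(-\frac12y^T\Omega y)$ by a factor of the same form. Hence the translate of $\nu$ by $th$ is proportional to $e^{tw^Ty}\nu$ for a fixed $w$.

Both measures are products, so the translate of $\nu_l$ by $th_l$ is proportional to $e^{tw_ly}\nu_l$. It follows that the locally finite measure $\eta=\exp\{w_ly^2/(2h_l)\}\nu_l$ is proportional to each of its translates. The factor of proportionality is a continuous multiplicative function of the shift, and thus an exponential. So $e^{-\gamma y}\eta$ is translation invariant for some $\gamma$, and it is a multiple of Lebesgue measure.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dose}]
The value $V_{H,W}(\xi)$ is at most $V_H$ of the layout with the same fields and proportions. It is therefore finite, because $H$ is estimable. Apply Theorem \ref{thm:dose}, and choose coordinates for $G$ in which $\Psi$ and $\Psi A_G\Psi$ are both diagonal. The coordinates of $G$ are then independent. In the original coordinates,
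\[
\I_\theta A=\sum_a\epsilon_ah_ah_a^T ,
\]
where the $h_a$ are the columns of $C^{-1}$ that belong to $G$. By (iii), and because $e_i\odot e_j\in W$, the $(i,j)$ entry of this matrix equals $H_{ij}=1/2$. So some $h_a$ has nonzero entries at both $i$ and $j$. By Lemma \ref{lem:translate}, both nodes are Gaussian.

For the converse, use the coordinates $(G,Y'')$ from the proof of Corollary \ref{cor:edge}. Without linear terms we have $d=0$, so $G\sim\mathcal N(0,\Psi)$. If $H_G$ is the nonzero block of $H$, then $A_G=\frac12\Psi^{-1}H_G\Psi^{-1}$ and $A_R=0$ satisfy (i)--(iii).
\end{proof}

\end{document}
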